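# Lifted Parabolic Relaxations of Factorable MINLPs: Doubly Logarithmic Size with One Nonconvex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global parabolic (PARA) relaxations replace a nonlinear constraint of a mixed-integer nonlinear program (MINLP) by quadratic constraints, without adding binary variables. In existing constructions the number of parabolas grows like a power of $1/\varepsilon$ in the tolerance $\varepsilon$, as does the number of pieces in a piecewise linear (PWL) relaxation.

We show that continuous auxiliary variables reduce the total size to $O(\log\log(1/\varepsilon))$. This holds for every factorable function without singularities, in any fixed dimension. All constraints are linear or convex parabolas, except for one paraboloid in the original variables. If the function has a positive definite Hessian, the exception is not needed.

For $\exp$, $\log$, $\sin$ and $\cos$ the bound is optimal, even among all nonconvex quadratic relaxations with binary variables. Every mixed-binary linear relaxation of these functions is exponentially larger. The curvature assumption in the convex case cannot be dropped: perspective functions need $\Omega(\log(1/\varepsilon))$ convex quadratic constraints.

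**Keywords.** Mixed-integer nonlinear programming, relaxations, quadratically constrained programming, extended formulations.

## 1. Introduction

Global methods for MINLPs rely on relaxations, whose size grows as the tolerance $\varepsilon$ shrinks. A PWL relaxation of a smooth nonlinear univariate function needs of order $\varepsilon^{-1/2}$ pieces. The number of binary variables can be made logarithmic [16], and for the square function so can the entire model [3].

The PARA relaxations of Göß, Burlacu and Martin [10] avoid binary variables by using parabolas that are valid on the whole domain. Göß [9] computes such relaxations for tight tolerances and finds that they are then often solved faster than PWL relaxations. He explains this by model size. However, the parabola counts in [9] also grow by a factor of about $\sqrt{10}$ per digit, and neither technique consistently needs fewer approximates. It thus remains open whether parabolas are inherently more economical than linear pieces.

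As noted in [10], solvers treat a PARA relaxation by introducing $z=x^2$, after which all other constraints are linear. Its essential feature is therefore that nonconvexity is confined to the square of an original variable. We keep this feature and allow further continuous variables, linked by *convex* parabolas.

Auxiliary variables are known to help for particular convex functions. Ben-Tal and Nemirovski [4] approximate the second-order cone with $O(\log(1/\varepsilon))$ linear constraints. Fawzi, Saunderson and Parrilo [8] approximate the logarithm with $O(\sqrt{\log(1/\varepsilon)})$ second-order cones; see also [18]. They report that Glineur, in unpublished work, used the arithmetic-geometric mean (AGM) for this purpose. Helton and Nie [11] and Scheiderer [14] construct exact conic lifts of positively curved semialgebraic sets. These existence results do not give rates for transcendental functions.

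If convexity is ignored, the AGM evaluates the logarithm in $O(\log\log(1/\varepsilon))$ algebraic steps [5, 6]. Tang and Townsend [15] use it to build rational networks of size $O((\log\log(1/\varepsilon))^3)$ for common activation functions. Writing such an algorithm as constraints produces a nonconvex equation in new variables at every step, even when the function is convex.

We show that this nonconvexity can be removed at the cost of a constant factor. Every factorable function without singularities has a relaxation of size $O(\log\log(1/\varepsilon))$ whose only nonconvex constraint is $z\le |x|^2$. If the Hessian is positive definite, linear constraints and convex parabolas suffice (Theorem 5). The expression for the function need not reveal its convexity through any composition rule. Already for the logarithm this improves the bound of [8] exponentially, and it does so with a weaker type of constraint.

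Section 2 fixes the setting and Section 3 gives the construction. Section 4 proves the lower bounds and compares the techniques. We conclude in Section 5. Three longer proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Notation

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, sum and maximum norms, and $\|\cdot\|$ for the spectral norm. Powers of vectors and inequalities between vectors are componentwise. Boxes are compact and have nonempty interior. Throughout, $0<\varepsilon\le 1/16$ and
$$\Lambda(\varepsilon):=\log\log(1/\varepsilon).$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the function and its domain, but never on $\varepsilon$.

### 2.2. Mathematical Problem

A function is *factorable* if it is built from variables and real constants by finitely many sums, products, quotients, powers, and applications of $\exp$, $\log$, $\sin$ and $\cos$. We call it *regular* on a box $\mathcal D$ if, at every point of $\mathcal D$:

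- all denominators are nonzero;
- all arguments of logarithms are positive;
- all bases of powers are positive, unless the exponent is a fixed natural number.

A regular function is analytic near $\mathcal D$. Following [9], we consider problems
$$\min\{c(x): f_j(x_{i_j})\le y_j \text{ for } j\in\mathcal J,\ (x,y)\in\mathcal X\},\tag{P}$$
where $\mathcal X$ collects finite bounds, linear and quadratic constraints, and integrality conditions. Each $f_j$ is assumed regular on the range of its variable. Problem $(\mathrm P_\varepsilon)$ results from replacing $y_j$ by $y_j+\varepsilon$ in the displayed inequalities. Our construction does not need the functions to be univariate, so we treat one constraint $f(x)\le y$ on a box $\mathcal D\subset\mathbb R^n$.

### 2.3. Relaxation Models

A system of constraints in $(x,y,\xi)\in\mathbb R^n\times\mathbb R\times\mathbb R^k$ is an *$\varepsilon$-relaxation of $f$ on $\mathcal D$* if its projection $R$ onto $(x,y)$ satisfies
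$$\{(x,y):x\in\mathcal D,\ y\ge f(x)\}\subseteq R\subseteq\{(x,y):x\in\mathcal D,\ y\ge f(x)-\varepsilon\}.$$
Its *size* is $k$ plus the number of constraints. Coefficients are arbitrary real numbers. We distinguish four models.

- **PWL:** linear constraints, where some auxiliary variables may be binary.
- **Quadratic:** equations and non-strict inequalities of degree at most two. Binary variables are included via $\xi_i^2=\xi_i$.
- **Convex quadratic:** linear equations and convex quadratic inequalities in continuous variables.
- **Convex parabolic:** linear constraints and constraints $a^2\le b$ with $a,b$ affine, in continuous variables.

In the last model, $a$ and $b$ can be made single variables at the cost of a constant factor in size.

## 3. Constructing Small Relaxations

We first describe $f$ locally by a short, well-conditioned system of quadratic equations. We then convert any such system into convex parabolas.

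### 3.1. Square Systems

A *square system* of *order* $m$ and *bound* $K\ge1$ consists of real matrices $A,B,C,E$ of norm at most $K$. It stands for the equations
$$w=Ax+Bw^2,\qquad G(x)=Ex+Cw^2,\tag{1}$$
where the $m$ components of $w$ are called *nodes*.

Put $r_K:=1/(8K^2)$. For complex $x$ with $|x|\le r_K$, the map $w\mapsto Ax+Bw^2$ sends the ball $|w|\le 1/(4K)$ into itself and is a $\frac12$-contraction there. Its fixed point $w(x)$ is holomorphic in $x$ and real for real $x$. This defines the *map* $G$ of the system, and
$$|w(x)|\le 2K|x|,\qquad |G(x)|\le 2K|x|,\qquad G(x)=Ex+C(Ax)^2+O(|x|^3).\tag{2}$$

**Lemma 1 (Composition).** *Let $G_1,G_2$ be maps of square systems with orders $m_1,m_2$ and bounds $K_1,K_2$. Then $G_2\circ G_1$ is the map of a square system of order $m_1+m_2$ and bound $3K_1K_2$.*

*Proof.* Keep the equation for $w_1$ and add
$$w_2=A_2E_1x+A_2C_1w_1^2+B_2w_2^2,$$
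with output $E_2E_1x+E_2C_1w_1^2+C_2w_2^2$. The norm of a block matrix is at most the sum of the norms of its blocks, which gives the bound. By uniqueness of small solutions, the new map equals $G_2\circ G_1$ near $0$. By (2) and the identity theorem, this holds for $|x|\le r_{3K_1K_2}$. ∎

We call a real analytic map $g$ *square-computable at $x^0$* if there are constants $K$ and $0<r\le r_K$ with the following property. For every $\varepsilon$, some square system of order $O(\Lambda(\varepsilon))$ and bound $K$ satisfies
$$|g(x^0+x)-g(x^0)-G(x)|\le\varepsilon\qquad\text{for all complex } |x|\le r.\tag{3}$$
It is essential that $K$ and $r$ do not depend on $\varepsilon$.

**Theorem 2 (Square systems for factorable functions).** *A factorable function that is regular on $\mathcal D$ is square-computable at every point of $\mathcal D$.*

We sketch the argument here and give the full proof in Appendix A.1. The AGM yields a square system for the logarithm with the right order, but its bound is a power of $\log(1/\varepsilon)$. Preceding it by $O(\Lambda(\varepsilon))$ square roots and rescaling the nodes makes the bound constant. The other operations follow by inversion, complexification and composition.

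### 3.2. Method

The natural convex relaxation of (1) replaces $w^2$ by a variable $u\ge w^2$. On its own this is useless, because the *gaps* $u_j-w_j^2$ can be used to lower the output. We will add convex parabolas under which opening gaps lowers the output by at most $\varepsilon$.

#### 3.2.1. Controlling the Gaps

The main tool bounds the gaps of the fourth powers by the gaps of the squares. Its cost is additive in the number of nodes and in $\Lambda(\varepsilon)$. Fix $\kappa:=10^{-4}$.

**Lemma 3 (Gap transfer).** *Let $m\in\mathbb N$ and $t\in(0,1]$. There is a convex parabolic system $\mathcal T(t,\varepsilon)$ of size $O(m+\Lambda(\varepsilon))$, in variables $w,u,v\in\mathbb R^m$ and auxiliary variables, with the following properties.*

*(a) If $|w|_\infty\le\kappa t$, then $(w,w^2,w^4)$ extends to a feasible point.*

*(b) Every feasible point satisfies $|w|_\infty\le\kappa t$, $u\ge w^2$, and*
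$$\sum_j(v_j-u_j^2)\le 3t^2\sum_j(u_j-w_j^2)+\varepsilon.\tag{4}$$

*Proof.* It suffices to treat $t=1$ and to apply the result to $(w/t,u/t^2,v/t^4)$.

*Construction.* Let level $0$ be the list of indeterminates $\omega_1,\dots,\omega_m$. Given level $k-1$, split it into pairs $(p,q)$, appending the zero polynomial if its length is odd. Level $k$ consists of the polynomials $\rho=p^2+q^2$. Stop at the least level $d\ge2$ with $2^d\ge\max\{m,\log_2(1/\varepsilon)\}$.

There are at most $m+d$ pairs, and level $d$ has a single entry $\rho_*$. On the cube $[-\kappa,\kappa]^m$, the entries of level $k$ are bounded in absolute value by $\frac12(2\kappa)^{2^k}\le\kappa$. In particular, $\rho_*^2\le\varepsilon$ there.

Let $\mathcal U$ contain, for each pair, the polynomials
$$p,\ q,\ \rho,\ \ p\pm q,\ p\pm\rho,\ q\pm\rho,\ \ p^2,\ q^2,\ pq,\ \rho^2,\ \ p(\rho-2),\ q(\rho-2),\ \rho(\rho-2).\tag{5}$$
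As in moment relaxations [12], the unknown is a linear functional $L$. It is defined on the span of $1$ and of all $g$ and $g^2$ with $g\in\mathcal U$, and so consists of $O(m+d)$ real variables. The constraints are
$$L(1)=1,\qquad L(\rho_*^2)\le\varepsilon,\qquad L(g)^2\le L(g^2)\ \text{ and }\ |L(g)|\le2\kappa\quad(g\in\mathcal U),$$
together with $|w|_\infty\le\kappa$ and $(w_j,u_j,v_j)=(L(\omega_j),L(\omega_j^2),L(\omega_j^4))$. Evaluation at any point of the cube is feasible, which proves (a). In (b), only (4) needs proof.

*Estimates for one pair.* Let $L$ be feasible and put $\gamma(g):=L(g^2)-L(g)^2\ge0$ for $g\in\mathcal U$. Fix a pair and let $\Gamma:=\gamma(p)+\gamma(q)+\gamma(\rho)$. For $g,h\in\{p,q,\rho\}$ we have
$$|L(gh)-L(g)L(h)|\le\Gamma.$$
This is clear for $g=h$. Otherwise it follows from
$$0\le\gamma(g\pm h)=\gamma(g)+\gamma(h)\pm2\bigl(L(gh)-L(g)L(h)\bigr).$$

Regard each $g$ in (5) as an expression in $(p,q)$, and let $\hat g$ be its value at $(L(p),L(q))$. Then $|\hat p|,|\hat q|,|\hat\rho|\le2\kappa$ and $L(\rho)-\hat\rho=\gamma(p)+\gamma(q)$. Hence $|L(gh)-\hat g\hat h|\le2\Gamma$ for $g,h\in\{p,q,\rho\}$. Every $g$ in (5) therefore satisfies $|L(g)-\hat g|\le4\Gamma$ and $|\hat g|\le4\kappa$, so
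$$|L(g)^2-\hat g^2|\le24\kappa\Gamma.$$

If $\sum_g\mu_gg^2=0$ is an identity in $(p,q)$ among the expressions (5), it follows that
$$\Bigl|\sum_g\mu_g\gamma(g)\Bigr|=\Bigl|\sum_g\mu_g\bigl(\hat g^2-L(g)^2\bigr)\Bigr|\le24\kappa\Gamma\sum_g|\mu_g|.$$
We apply this to the two identities
$$\rho^2=(p^2)^2+(q^2)^2+2(pq)^2,$$
$$(\rho^2)^2+16p^2+16q^2=12\rho^2+\bigl(\rho(\rho-2)\bigr)^2+4\bigl(p(\rho-2)\bigr)^2+4\bigl(q(\rho-2)\bigr)^2.$$
In both, $\sum|\mu_g|\le54$, and $24\cdot54\,\kappa<\frac14$. Dropping nonnegative gaps gives
$$\gamma(p^2)+\gamma(q^2)\le\gamma(\rho)+\tfrac14\Gamma,\qquad 12\gamma(\rho)\le\gamma(\rho^2)+16\bigl(\gamma(p)+\gamma(q)\bigr)+\tfrac14\Gamma.$$

*Summing over levels.* Let $S_k$ and $T_k$ be the sums of $\gamma(g)$ and of $\gamma(g^2)$, respectively, over the entries $g$ of level $k$. For $1\le k\le d$ we obtain
$$4T_{k-1}\le S_{k-1}+5S_k,\qquad 47S_k\le4T_k+65S_{k-1}.\tag{6}$$
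Eliminating $T_k$ yields
$$46S_k\le65S_{k-1}+5S_{k+1}\qquad(1\le k<d).$$
Thus $S_k\ge2S_{k-1}$ implies $S_{k+1}\ge2S_k$. So either $S_1\le2S_0$, or $2S_1\le S_d\le L(\rho_*^2)\le\varepsilon$. In both cases the first inequality in (6) gives $T_0\le3S_0+\varepsilon$, which is (4). ∎

#### 3.2.2. Local Step

We now convert a square system with positive curvature into convex parabolas. Absorbing error terms into a surplus of squares is an idea also used in [14]. Here, Lemma 3 makes the size linear in the order and the radius of validity independent of it.

**Lemma 4 (Local relaxation).** *For $n\in\mathbb N$, $K\ge1$ and $\mu>0$ there is $h>0$ with the following property. Let $G$ be the scalar map of a square system with $n$ inputs, order $m$ and bound $K$, and suppose $\nabla^2G(0)\succeq2\mu I$. Then $G$ has a convex parabolic $\varepsilon$-relaxation on $[-h,h]^n$ of size $O(n+m+\Lambda(\varepsilon))$. The implied constant depends only on $K$ and $\mu$.*

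*Proof.* Write $C=c^\top$ and set
$$\nu:=\frac{\mu}{4K^2},\qquad M:=\frac{2K^6}{\mu}+K^3+\frac\mu2.$$
Choose $t\in(0,1]$ with $6Mt^2\le\nu$, $4K\kappa t\le1$ and $8K^2\kappa t\le\nu$. Put $h:=\kappa t/(2K\sqrt n)$. For $x\in[-h,h]^n$ we then have $|x|\le r_K$, and $|w(x)|_\infty\le\kappa t$ by (2).

Consider the quadratic form
$$Q(x,u):=\sum_j(c_j-\nu)(Ax+Bu)_j^2+M|u|^2.$$
By (2), $\sum_jc_j(Ax)_j^2\ge\mu|x|^2$. Since $|c_j|\le K$,
$$Q(x,u)\ge\mu|x|^2-2K^3|x||u|-K^3|u|^2-\frac\mu2\bigl(|x|^2+|u|^2\bigr)+M|u|^2=\frac\mu2\Bigl(|x|-\frac{2K^3}{\mu}|u|\Bigr)^2.$$
Hence $Q$ is a sum of at most $n+m$ squares of linear forms. The following system is therefore convex parabolic and of the claimed size, once a variable is introduced for each of these squares:
$$\begin{gathered}|x|_\infty\le h,\qquad w=Ax+Bu,\qquad y\ge Ex+c^\top u,\qquad (w,u,v)\text{ satisfies }\mathcal T(t,\varepsilon/M),\\ Q(x,u)\le\sum_j(c_j-\nu)u_j+M\sum_jv_j.\end{gathered}\tag{7}$$

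If $y\ge G(x)$, then $w=w(x)$, $u=w^2$, $v=w^4$ is feasible. The last constraint holds with equality.

Conversely, take any feasible point and put $\gamma:=u-w^2\ge0$. The last constraint of (7) reads
$$\sum_j(c_j-\nu)\gamma_j+M\sum_j(v_j-u_j^2)\ge0.$$
Together with (4), this gives
$$c^\top\gamma\ge(\nu-3Mt^2)|\gamma|_1-\varepsilon\ge\tfrac\nu2|\gamma|_1-\varepsilon.$$
Let $\bar w:=w(x)$ be the exact solution of (1). Then
$$w-\bar w=B(w^2-\bar w^2)+B\gamma,\qquad |w^2-\bar w^2|\le2\kappa t\,|w-\bar w|.$$
As $2K\kappa t\le\frac12$, we get $|w-\bar w|\le2K|\gamma|_1$. Therefore
$$y-G(x)\ge c^\top\gamma+c^\top(w^2-\bar w^2)\ge\Bigl(\frac\nu2-4K^2\kappa t\Bigr)|\gamma|_1-\varepsilon\ge-\varepsilon.\qquad∎$$

#### 3.2.3. Global Step

It remains to combine local relaxations without binary variables. In keeping with the PARA principle, we turn each of them into a constraint that is valid on all of $\mathcal D$. This gives our main result.

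**Theorem 5 (Lifted parabolic relaxation).** *Let $f$ be factorable and regular on a box $\mathcal D\subset\mathbb R^n$.*

*(a) If $\nabla^2f$ is positive definite on $\mathcal D$, then $f$ has a convex parabolic $\varepsilon$-relaxation on $\mathcal D$ of size $O(\log\log(1/\varepsilon))$.*

*(b) In general, $f$ has an $\varepsilon$-relaxation on $\mathcal D$ of size $O(\log\log(1/\varepsilon))$ that consists of a convex parabolic system and the single constraint $z\le|x|^2$, where $z$ is an auxiliary variable.*

*Proof.* It suffices to treat small $\varepsilon$.

*Case (a).* Choose an open convex set $U\supset\mathcal D$ on which $f$ is analytic and convex. Fix $x^0\in\mathcal D$ and $\mu>0$ with $\nabla^2f(x^0)\succeq4\mu I$.

Theorem 2 provides a square system satisfying (3) with accuracy $\varepsilon/3$. By Cauchy's estimates, $\nabla^2G(0)\succeq2\mu I$ once $\varepsilon$ is small. Apply Lemma 4 with tolerance $\varepsilon/3$, and impose the resulting system on $(x-x^0,\ y-f(x^0)+\varepsilon/3)$. This yields an $\varepsilon$-relaxation $R_{\mathcal B}$ of $f$ of size $O(\Lambda(\varepsilon))$ on a box $\mathcal B\subset U$ centered at $x^0$. The box can be chosen independently of $\varepsilon$.

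By the inverse function theorem, $\nabla f(\mathcal B)$ contains a box $\mathcal S=\nabla f(x^0)+[-\delta,\delta]^n$. With new variables $(x',y')$, consider the constraints
$$(x',y')\in R_{\mathcal B},\qquad y\ge y'+\nabla f(x^0)^\top(x-x')+\delta|x-x'|_1.\tag{8}$$
The second one says $y\ge y'+\max_{s\in\mathcal S}s^\top(x-x')$ and has a linear description of size $O(n)$.

System (8) is feasible whenever $x\in\mathcal D$ and $y\ge f(x)$. Indeed, write each $s\in\mathcal S$ as $\nabla f(x_s)$ with $x_s\in\mathcal B$. The minimax theorem and convexity give
$$\min_{x'\in\mathcal B}\max_{s\in\mathcal S}\bigl[f(x')+s^\top(x-x')\bigr]\le\max_{s\in\mathcal S}\bigl[f(x_s)+s^\top(x-x_s)\bigr]\le f(x).$$
On the other hand, if $x\in\mathcal D$ and $\nabla f(x)\in\mathcal S$, then (8) implies
$$y\ge f(x')-\varepsilon+\nabla f(x)^\top(x-x')\ge f(x)-\varepsilon.$$

The set $\{x\in U:\nabla f(x)\in\operatorname{int}\mathcal S\}$ is a neighborhood of $x^0$ that does not depend on $\varepsilon$. Finitely many such sets cover $\mathcal D$. Imposing $x\in\mathcal D$ and all the corresponding systems (8) proves (a).

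*Case (b).* As in the $\alpha$BB method [1], choose $\alpha>0$ such that $f+\alpha|x|^2$ has a positive definite Hessian on $\mathcal D$. Impose its relaxation from (a) on $(x,y+\alpha z)$, and add $z\le|x|^2$. Points with $y\ge f(x)$ are feasible with $z=|x|^2$. Conversely, the convex part alone implies
$$y\ge f(x)-\varepsilon-\alpha\bigl(z-|x|^2\bigr),\tag{9}$$
so every feasible point satisfies $y\ge f(x)-\varepsilon$. ∎

Applying the theorem to each constraint of (P) gives the following.

**Corollary 6.** *Problem* (P) *has a quadratically constrained relaxation whose projected feasible set lies within that of $(\mathrm P_\varepsilon)$. It uses no new integer variables, and $O(\log\log(1/\varepsilon))$ continuous variables and constraints for each $f_j$. Its only new nonconvex constraints are $z_i\le x_i^2$, at most one per original variable. None is needed if every $f_j''$ is positive on its domain.*

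**Remark 7.** Spatial branching is needed only on $x$. On a sub-box $[\underline x,\overline x]$, replace $z\le|x|^2$ by its secant inequality. By (9), the resulting convex relaxation has error at most $\varepsilon+\alpha|\overline x-\underline x|^2/4$, where $\alpha$ does not depend on $\varepsilon$.

## 4. Comparison of Relaxation Techniques

We now compare Theorem 5 with the best that each model of Section 2.3 can achieve.

### 4.1. Piecewise Linear Relaxations

The following bound is the face-counting argument of [4], with binary variables added.

**Lemma 8 (Lower bound for PWL).** *Let $f$ be twice continuously differentiable and not affine on an interval. Every PWL $\varepsilon$-relaxation of $f$ has size $\Omega(\log(1/\varepsilon))$.*

*Proof.* Let the size be $s$. Each of the at most $2^s$ binary assignments leaves a polyhedron with at most $2^s$ nonempty faces. The boundary of its projection to the plane is covered by at most $2^s$ lines. So $4^s$ lines cover the lower boundary of $R$.

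Fix a subinterval on which $|f''|$ is bounded away from zero. There, a line is within $\varepsilon$ of $f$ only on a set of measure $O(\sqrt\varepsilon)$. Hence $4^s=\Omega(\varepsilon^{-1/2})$. ∎

### 4.2. General Quadratic Relaxations

For the four functions studied in [9], neither binary variables nor further nonconvex constraints improve the order in Theorem 5.

**Theorem 9 (Optimality).** *Let $f$ or $-f$ be one of $\exp$, $\log$, $\sin$, $\cos$, on a compact interval of positive length in its domain. Every quadratic $\varepsilon$-relaxation of $f$ has size $\Omega(\log\log(1/\varepsilon))$.*

The full proof is in Appendix A.2. The lower boundary of a relaxation of size $s$ lies on an algebraic curve of degree $2^{O(s)}$. A curve of degree $\Delta$ cannot follow the graph of $f$ more closely than $\exp(-O(\Delta^5))$. Degree arguments of this kind are classical for algebraic algorithms [5], and sharper estimates for the exponential curve are in [7].

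### 4.3. The Role of Curvature

Theorem 5(a) does not extend to all convex regular functions.

**Theorem 10 (Perspective functions).** *Let $f(x_1,x_2)=x_2\,g(x_1/x_2)$ on a box $\mathcal D\subset\{x_2>0\}$, where $g$ is twice continuously differentiable with $g''>0$. Every convex quadratic $\varepsilon$-relaxation of $f$ has $\Omega(\log(1/\varepsilon))$ inequalities, regardless of the number of variables and equations.*

The full proof is in Appendix A.3. The function $f$ is linear along rays, so nearly tight constraints must be nearly linear along their lifts. This reduces the claim to a rectangle covering argument in the style of Yannakakis [17].

The theorem applies to $x_1^2/x_2$, whose epigraph is part of a second-order cone, and to the relative entropy. In particular, convex quadratic constraints cannot improve the order of the polyhedral approximation in [4]. Table 1 collects the bounds.

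| function | PWL | convex quadratic | quadratic |
|---|---|---|---|
| $\exp$, $-\log$ | $\Omega(\log\frac1\varepsilon)$ | $\Theta(\log\log\frac1\varepsilon)$ | $\Theta(\log\log\frac1\varepsilon)$ |
| $-\exp$, $\log$, nonconvex $\sin$ or $\cos$ | $\Omega(\log\frac1\varepsilon)$ | impossible | $\Theta(\log\log\frac1\varepsilon)$ |
| $x_1^2/x_2$ | $\Theta(\log\frac1\varepsilon)$ | $\Theta(\log\frac1\varepsilon)$ | $O(1)$ |

*Table 1. Smallest size of an $\varepsilon$-relaxation as $\varepsilon\to0$. The logarithmic upper bounds in the last row are from [4].*

## 5. Conclusion

Once continuous auxiliary variables are allowed, parabolic relaxations are exponentially smaller than piecewise linear ones. They retain the defining properties of PARA: there are no new binary variables, and nonconvexity is confined to the squares of the original variables. Constraints with a positive definite Hessian remain convex.

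These results concern asymptotic size, and we make no claim about run time. The constants in our construction are large, the covering in Theorem 5 can be exponential in $n$, and the analysis assumes exact arithmetic. A numerically robust version for the univariate functions in (P) is the natural next step. It also remains open whether Theorem 5(a) holds for univariate convex functions whose second derivative has zeros, such as $x^3$ on $[0,1]$.

## Appendix A. Proofs for Sections 3 and 4

### A.1. Proof of Theorem 2

To establish (3), it suffices to reach accuracy $O(\delta^\beta)$ with order $O(\Lambda(\delta))$ for all small $\delta$, where $\beta>0$ is fixed. Steps 1–3 treat $\log(1+x)$ at $0$. Steps 4 and 5 deduce the general case.

**Step 1: The AGM.** For real $|x|\le\frac12$, put $a_0=1$, $b_0=\delta(1+x)$ and
$$a_{j+1}=\tfrac12(a_j+b_j),\qquad b_{j+1}=\sqrt{a_jb_j}.$$
The common limit $a_\infty$ lies in every interval $[b_j,a_j]$. By [5, Theorems 1.1 and 7.2],
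$$\frac{\pi}{2a_\infty}=\log\frac4{b_0}+O\Bigl(b_0^2\log\frac1{b_0}\Bigr)\qquad(b_0\to0).$$
The ratios $\tau_j=a_j/b_j\ge1$ satisfy $\tau_{j+1}=(\tau_j+1)/(2\sqrt{\tau_j})$. Hence $\tau_{j+1}\le\sqrt{\tau_j}$ and $\tau_{j+1}-1\le(\tau_j-1)^2/8$. So there is $J=O(\Lambda(\delta))$, independent of $x$, with $\tau_J\le1+\delta^2$. With $\Phi(x):=\pi/(2a_J(x))$ we get $\Phi(0)=O(\log(1/\delta))$ and
$$G_0(x):=\Phi(0)-\Phi(x)=\log(1+x)+O(\delta).\tag{10}$$

Normalize by $p_j=a_j(x)/a_j(0)-1$ and $q_j=b_j(x)/b_j(0)-1$. Then $(p_0,q_0)=(0,x)$, and with constants $\theta_j\in[0,1]$,
$$p_{j+1}=\theta_jp_j+(1-\theta_j)q_j,\qquad q_{j+1}=\frac{p_j+q_j}2+\frac{(p_j+q_j)^2-(p_j-q_j)^2}8-\frac{q_{j+1}^2}2.$$
Each step is a square system of bound $3$ with nodes $p_j\pm q_j$ and $q_{j+1}$.

Finally, $G_0=\Phi(0)\,\sigma$ with $\sigma=p_J/(1+p_J)$. The equation
$$\sigma=p_J-\tfrac14\bigl((p_J+\sigma)^2-(p_J-\sigma)^2\bigr)$$
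gives a square system of bound $3$ with nodes $p_J\pm\sigma$. By Lemma 1, $G_0$ agrees near $0$ with the map of a square system $(A,B,C,E)$ of order $O(J)$ and bound
$$K_0=9^{J+1}\Phi(0)=(\log(1/\delta))^{O(1)}.$$
By analyticity, they agree on $[-r_{K_0},r_{K_0}]$.

**Step 2: Complex arguments.** On the disc $|x|\le r_{K_0}$, the function $G_0(x)-\log(1+x)$ is holomorphic, and it is bounded by $1$ because of (2). By (10) it is $O(\delta)$ on the real diameter.

We use the two-constants theorem [13, Section 4.3] on each half-disc. It states that a holomorphic function bounded by $1$, and by $\eta\le1$ on the diameter, is bounded at $x$ by $\eta^{\omega(x)}$. Here $\omega(x)$ is the harmonic measure of the diameter. By scale invariance, $\omega(x)\ge\beta$ for $|x|\le r_{K_0}/2$, with an absolute constant $\beta>0$. The error on this smaller disc is therefore $O(\delta^\beta)$.

**Step 3: A constant bound.** Let $N=2^k$ be the least power of two with $N\ge16K_0^4$, so that $k=O(\Lambda(\delta))$. Put $G_1(x):=N\,G_0(x/N)$. By Step 2,
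$$G_1(x)=N\log(1+x/N)+O(\delta^{\beta/2})\qquad\text{for complex }|x|\le1.$$
Multiplying the nodes by $N^{3/4}$ shows that $G_1$ is the map of the square system
$$\bigl(N^{-1/4}A,\ N^{-3/4}B,\ N^{-1/2}C,\ E\bigr).$$
The first three matrices have norm at most $1$. By Cauchy's estimate, $E=G_1'(0)\to1$ as $\delta\to0$. So $G_1$ has bound $2$ for small $\delta$.

Next, let $z_j:=2^j\bigl((1+x)^{2^{-j}}-1\bigr)$. Then $z_0=x$ and $z_{j-1}=z_j+2^{-j-1}z_j^2$. With nodes $w_j=2^{-j/4}z_j$ for $1\le j\le k$, this becomes
$$w_j=2^{-j/4}\Bigl(x-\sum_{i\le j}2^{-i/2-1}w_i^2\Bigr),\qquad G_2(x):=z_k=x-\sum_{i\le k}2^{-i/2-1}w_i^2.$$
Since $\sum_{j\ge1}2^{-j/2}<4$ and $\sum_{i\ge1}2^{-i-2}=\frac14$, all four matrices have Frobenius norm at most $2$.

We have $N\log(1+G_2(x)/N)=\log(1+x)$. By Lemma 1, $G_1\circ G_2$ has order $O(\Lambda(\delta))$ and bound $12$. It approximates $\log(1+x)$ within $O(\delta^{\beta/2})$ for $|x|\le r_{12}$. Thus $\log(1+x)$ is square-computable at $0$.

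**Step 4: Closure properties.** Affine maps and $t\mapsto t^2$ have exact square systems at every point. Tuples of square-computable maps are square-computable, by stacking the systems. Compositions are square-computable by Lemma 1. Their error is $O(\varepsilon)$ on a fixed smaller ball, because the outer map is locally Lipschitz.

*Inversion.* Let $g$ be univariate and square-computable at $0$, with $g(0)=0$ and $g'(0)=1$. By Cauchy's estimate we may set $E=1$ in (3), which at most doubles the error. Substituting $x=y-Cw^2$ in (1) gives the square system
$$w=Ay+(B-AC)w^2,\qquad H(y)=y-Cw^2,$$
of bound $2K^2$. It satisfies $G(H(y))=y$ near $0$, and hence on a disc independent of $\varepsilon$. There $|g(H(y))-y|\le2\varepsilon$. Since $g^{-1}$ is locally Lipschitz, $H=g^{-1}+O(\varepsilon)$ on a fixed disc. So $g^{-1}$ is square-computable at $0$.

*Complexification.* Let $g$ be univariate and square-computable at $0$. Put $x=a+ib$ and $w=u+iv$ in (1). Since
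$$w^2=(u^2-v^2)+i\bigl((u+v)^2-u^2-v^2\bigr),$$
the real and imaginary parts form a square system in $(a,b)$ with nodes $u,v,u+v$ and bound $O(K)$. Its map is
$$\Bigl(\tfrac12\bigl(G(a+ib)+G(a-ib)\bigr),\ \tfrac1{2i}\bigl(G(a+ib)-G(a-ib)\bigr)\Bigr)$$
for small real $(a,b)$, and by the identity theorem also for complex $(a,b)$ in a fixed ball. The same formula with $g$ in place of $G$ extends $(\operatorname{Re}g(a+ib),\operatorname{Im}g(a+ib))$. By (3), this map is square-computable at $0$.

**Step 5: All operations.** Inverting $\log(1+x)$ gives $\exp$ at $0$. Complexifying $\exp$ gives $\sin$ and $\cos$ at $0$. The addition theorems and the identity $\log(t+x)=\log t+\log(1+x/t)$ move these functions to any admissible point. Moreover,
$$st=\tfrac14\bigl((s+t)^2-(s-t)^2\bigr),\qquad 1/t=\pm\exp(-\log(\pm t)),\qquad s^t=\exp(t\log s).$$
The expression of $f$ has a fixed finite number of operations, so induction over it proves the theorem. ∎

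### A.2. Proof of Theorem 9

Let the relaxation have size $s$. Turn each inequality into an equation by adding a squared slack variable, and sum the squares of all equations. Then $R$ is the projection of the zero set of one polynomial of degree at most four, along at most $s$ variables.

By quantifier elimination with one block [2, Theorem 14.16], such a planar set is a Boolean combination of sign conditions on $2^{O(s)}$ polynomials of degree $2^{O(s)}$. Let $P$ be the product of the nonzero ones. Then $\deg P<\Delta$ for an integer $\Delta$ with $2\le\Delta\le2^{O(s)}$, and $P$ vanishes on the boundary of $R$. In particular, $P$ has a zero within distance $\varepsilon$ of every point of the graph of $f$.

This property survives translating, reflecting and exchanging the coordinates. We may thus assume that the graph is that of $\varphi(t)=\exp(t+t_0)$ or $\varphi(t)=\sin(t+t_0)$ on $[0,\ell]$, with $0<\ell\le1$. Scale $P$ so that its largest coefficient has modulus $1$. The mean value theorem gives
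$$|P(t,\varphi(t))|\le e^{O(\Delta)}\varepsilon\qquad(0\le t\le\ell).\tag{11}$$

With $\sigma=1$ for the exponential and $\sigma=i$ for the sine, expand
$$P(t,\varphi(\tau))=\sum_{|j|<\Delta}\ \sum_{0\le k<\Delta}c_{jk}\,t^ke^{j\sigma\tau}.$$
We claim that $\max|c_{jk}|\ge e^{-O(\Delta)}$. For the exponential this is immediate. For the sine, every complex $y$ with $|y|\le1$ equals $\varphi(\tau)$ for some $\tau$ with $|e^{\pm i\tau}|\le3$. Cauchy's estimate then gives
$$1\le\max_{|t|,|y|\le1}|P(t,y)|\le2\Delta^23^\Delta\max|c_{jk}|.$$

Put $N=(2\Delta-1)\Delta$, $h=\ell/N$ and $\zeta_j=e^{j\sigma h}$. The values of $P(t,\varphi(t))$ at $t=\nu h$, for $0\le\nu<N$, arise from the vector $(c_{jk}h^k)$ by multiplication with the square matrix $V=(\nu^k\zeta_j^\nu)$. The confluent Vandermonde formula reads
$$|\det V|=\prod_j\prod_{k<\Delta}k!\,|\zeta_j|^k\cdot\prod_{j<j'}|\zeta_{j'}-\zeta_j|^{\Delta^2}.$$
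Since $|\zeta_j|\ge1/e$ and $|\zeta_{j'}-\zeta_j|\ge h/3$, we have $|\det V|\ge e^{-O(\Delta^5)}$. The entries of $V$ have modulus at most $(eN)^\Delta$, so its cofactors have modulus at most $e^{O(\Delta^4)}$.

Cramer's rule and (11) now give $\max|c_{jk}|\le e^{O(\Delta^5)}\varepsilon$. Comparing with the lower bound yields $\log(1/\varepsilon)=O(\Delta^5)\le2^{O(s)}$. ∎

### A.3. Proof of Theorem 10

Let $Z$ be the feasible set in the lifted space, with convex quadratic inequalities $q_1,\dots,q_s\le0$. We work in the affine hull of $Z$. Any $q_i$ that vanishes on $Z$ vanishes on this hull and is dropped. The remaining inequalities have a common strictly feasible point, by convexity. Let $Q_i\succeq0$ be the quadratic part of $q_i$. Below, $c$ and $C$ denote positive constants that depend only on $g$ and $\mathcal D$.

*Lifted rays.* Choose a compact interval $\Theta$ of positive length and numbers $t_1<t_2$ with $(t_k\theta,t_k)\in\mathcal D$ for $\theta\in\Theta$ and $k=1,2$. Let $z_k(\theta)\in Z$ be a lift of the graph point $(t_k\theta,t_k,t_kg(\theta))$. For $\phi\in\Theta$, define
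$$\ell_\phi:=y-g'(\phi)x_1-\bigl(g(\phi)-\phi g'(\phi)\bigr)x_2.$$
Then $\ell_\phi\ge-\varepsilon$ on $Z$, and $\ell_\phi(z_k(\theta))=t_k\,b(\theta,\phi)$, where
$$b(\theta,\phi):=g(\theta)-g(\phi)-g'(\phi)(\theta-\phi)\in\bigl[c(\theta-\phi)^2,\ C\bigr].$$

*Duality.* By Slater's condition there are multipliers $\lambda_i(\phi)\ge0$ such that
$$N_\phi:=\ell_\phi+\varepsilon+\sum_i\lambda_i(\phi)q_i$$
is nonnegative on the affine hull. Its quadratic part is $H_\phi=\sum_i\lambda_i(\phi)Q_i$. A nonnegative quadratic function attains its minimum, so $N_\phi(z)=N_\phi(z^*)+H_\phi(z-z^*)$ for some $z^*$. The triangle inequality gives
$$\Bigl|\sqrt{N_\phi(z)}-\sqrt{N_\phi(z')}\Bigr|\le\sqrt{H_\phi(z-z')}\le\sqrt{N_\phi(z)}+\sqrt{N_\phi(z')}.\tag{12}$$

*A nonnegative factorization.* Define
$$a_i(\theta):=-q_i(z_1(\theta))-q_i(z_2(\theta))+Q_i\bigl(z_2(\theta)-z_1(\theta)\bigr)\ge0,\qquad\Psi(\theta,\phi):=\sum_i\lambda_i(\phi)\,a_i(\theta).$$
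Fix $\theta$ and $\phi$. Abbreviate $n_k=N_\phi(z_k(\theta))$, $\sigma_k=-\sum_i\lambda_i(\phi)q_i(z_k(\theta))$ and $H=H_\phi(z_2(\theta)-z_1(\theta))$. These numbers are nonnegative, and
$$n_k+\sigma_k=t_kb+\varepsilon,\qquad\Psi=\sigma_1+\sigma_2+H.$$
By (12), $H\le2(n_1+n_2)$. Hence $\Psi\le2(t_1+t_2)b+4\varepsilon\le C$. Again by (12),
$$(t_2-t_1)\,b=n_2-n_1+\sigma_2-\sigma_1\le\sqrt H\bigl(\sqrt{n_1}+\sqrt{n_2}\bigr)+\sigma_2\le C\sqrt\Psi.$$
In summary,
$$c(\theta-\phi)^4\le\Psi(\theta,\phi)\le C,\qquad\Psi(\theta,\theta)\le4\varepsilon.\tag{13}$$

*Counting.* Discard the indices for which $a_i$ or $\lambda_i$ vanishes identically. Since $\lambda_i(\phi)a_i(\theta)\le C$ for all $\theta$ and $\phi$, we can rescale each remaining pair so that $\sup a_i=1$ and $\lambda_i\le C$. Put $I(\phi):=\{i:\lambda_i(\phi)\ge\sqrt\varepsilon\}$.

Suppose $I(\theta)=I(\phi)$. For $i$ in this set, (13) gives $a_i(\theta)\le4\sqrt\varepsilon$. For every other $i$ we have $\lambda_i(\phi)<\sqrt\varepsilon$. Thus $\Psi(\theta,\phi)\le Cs\sqrt\varepsilon$.

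Among $2^s+1$ equidistant points spanning $\Theta$, two have the same index set. By (13), $c\,2^{-4s}\le Cs\sqrt\varepsilon$. Therefore $s=\Omega(\log(1/\varepsilon))$. ∎
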